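# Double selection with high-dimensional instruments: a counterexample and a short proof of a corrected limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhong et al. (2021), on asymptotic normality of the double selection instrumental variable estimator, is false as stated. We give a counterexample valid for every choice of penalties, and a short self-contained proof of a corrected theorem. We assume valid and strong instruments, sparse eigenvalue, moment and penalty conditions, and sparsity $s\log(m\vee n)=o(\sqrt n)$ among $m$ regressors, also for the projection of the optimal instrument on the controls. The normal limit then holds if the part of that projection missed by selection has norm $o_p(n^{1/4})$. For a nonzero treatment effect, this condition is also necessary. One more LASSO step guarantees it.

*Keywords:* Double selection; Endogeneity; Instrumental variable; LASSO; Omitted variable bias

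## 1. Introduction

An instrument is often valid only after adjustment for controls, and both may have to be chosen from long lists. Belloni et al. (2012) used the LASSO (Tibshirani, 1996) to choose instruments. Belloni et al. (2014) introduced double selection of controls for an exogenous treatment, and Wüthrich and Zhu (2023) studied its finite-sample omitted variable bias. Zhong et al. (2021) combined the two methods in the double selection instrumental variable (DS-IV) estimator. Their Theorem 3.1 asserts that it is root-$n$ consistent and asymptotically normal.

That theorem cannot be proved at its stated strength, because the estimator can be inconsistent under its hypotheses. We show this by example and then prove a corrected theorem under the additional sparsity, moment and penalty conditions of Section 3. Under these conditions, and for a nonzero effect, it determines exactly when the asserted limit holds. The proof consists of two short lemmas and the expansion of two inner products. Its only outside probabilistic ingredients are Hoeffding's inequality, the weak law of large numbers and Lyapunov's central limit theorem. It needs no restricted eigenvalue argument, self-normalized moderate deviation theorem or general theory of estimating equations.

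The closest work is Chernozhukov et al. (2015a,b). They prove normality of a related estimator based on three LASSO fits, using a general theory of orthogonal moments that also covers approximate sparsity. The sparse projection on the controls and the third selection step used below are their ideas. Bounding the bias by a product of two fitting errors follows Belloni et al. (2014). Our contributions are the counterexamples, the necessary and sufficient condition, and the short proof. We have not seen the online supplement of Zhong et al. (2021), and we use none of their results.

Section 2 recalls the estimator, Section 3 states the results, and Section 4 gives the counterexamples. The remaining proofs are in Appendix A. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, $\mathbb E_nf_i=n^{-1}\sum_if_i$ and $\bar{\mathrm E}f_i=n^{-1}\sum_i\mathrm Ef_i$.

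## 2. Methodology

The model is
$$y_i=d_i\alpha_0+x_i'\beta_0+\varepsilon_i,\qquad d_i=w_i'\delta_0+x_i'\gamma_0+\nu_i=z_i'\theta_0+\nu_i, \tag{2.1}$$
with $p$ controls $x_i$, $q$ instruments $w_i$, $z_i=(w_i',x_i')'$ and $m=p+q$. Observations are independent and have finite second moments. The effect $\alpha_0$ is fixed, and everything else may depend on $n$.

Project the optimal instrument $d_i^*=z_i'\theta_0$ on the controls:
$$d_i^*=x_i'\pi_0+u_i,\qquad \bar{\mathrm E}(x_iu_i)=0. \tag{2.2}$$
Stack the observations into $Y,D,D^*,X,W,Z,U,\varepsilon$ and $V=(\nu_i)$. Let $\mathcal P_I$ be the orthogonal projection on the columns of $X$ indexed by $I$, and let $\mathcal M_I=\mathbf I_n-\mathcal P_I$. A LASSO of $F$ on $H$ is any minimizer of $\|F-Hb\|^2+\lambda\|b\|_1$. The DS-IV estimator is computed as follows.

**Step 1.** Run a LASSO of $Y$ on $X$, giving $\hat\beta$ with support $\hat I_1$.

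**Step 2.** Run a LASSO of $D$ on $Z$, giving $\hat\theta=(\hat\delta',\hat\gamma')'$. Put $\hat D=Z\hat\theta$ and let $\hat I_2$ be the support of $\hat\gamma$.

**Step 3.** With $\hat I=\hat I_1\cup\hat I_2$, compute
$$\hat\alpha=(\hat D'\mathcal M_{\hat I}D)^{-1}\hat D'\mathcal M_{\hat I}Y. \tag{2.3}$$

We also consider enlarging $\hat I$ by the support $\hat I_3$ of a LASSO $\hat\pi$ of $D$ on $X$. Each of the three fits concerns a regression $F=Hb_0+\xi$:

| Fit | $F$ | $H$ | $b_0$ | $\xi$ |
|---|---|---|---|---|
| $\hat\beta$ | $Y$ | $X$ | $\eta_0:=\alpha_0\pi_0+\beta_0$ | $\alpha_0(U+V)+\varepsilon$ |
| $\hat\theta$ | $D$ | $Z$ | $\theta_0$ | $V$ |
| $\hat\pi$ | $D$ | $X$ | $\pi_0$ | $U+V$ |

**Remark.** Steps 1 and 2 look for the supports of $\eta_0$ and $\gamma_0$. A control that is correlated with the instruments can have $\eta_{0j}=\gamma_{0j}=0$ and $\beta_{0j}\ne0$. Neither step is designed to find such a control.

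## 3. Theoretical properties

Put $Q_n=\bar{\mathrm E}u_i^2$, $\Omega_n=\bar{\mathrm E}u_i^2\varepsilon_i^2$ and $\sigma_n^2=\Omega_n/Q_n^2$. The limit in question is
$$\sigma_n^{-1}\sqrt n(\hat\alpha-\alpha_0)\to N(0,1)\quad\text{in distribution}. \tag{3.1}$$
If $\mathrm E(\varepsilon_i^2\mid z_i)=\sigma_\varepsilon^2$, then $\sigma_n^2=\sigma_\varepsilon^2/Q_n$. Zhong et al. (2021) write the variance in terms of $\mathcal M_ID^*$ without defining $I$. Ours is the per-observation population form of their expression for any $I$ containing the support of $\pi_0$. The refutation in Section 4 does not depend on this reading.

Their hypotheses, which we call the *original conditions*, are:

- $\|\beta_0\|_0,\|\gamma_0\|_0\le s$, and Condition (A) below;
- finite second moments of $\varepsilon_i,\nu_i,d_i^*$, bounded $\mathrm E(x_{ij}^3\nu_i^3)$, and finite $\max_{j\le s}|\mathbb E_nx_{ij}d_i^*|$;
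- $\log m=o(n^{1/3})$ and $s\log(m\vee n)=o(n)$.

We work with the following conditions, in which $s\ge1$ and $L_n\ge\log(m\vee n)$ are deterministic.

**(A)** There are $a_n\to\infty$ and constants $0<k'<k''$ such that, with probability tending to one, $k'n\|h\|^2\le\|Zh\|^2\le k''n\|h\|^2$ whenever $\|h\|_0\le a_ns$.

**(B′)** $\mathrm E(z_i\varepsilon_i)=\mathrm E(z_i\nu_i)=0$. With $f_{ij}=z_{ij}^2(\varepsilon_i^2+\nu_i^2+u_i^2)$, we have $\max_j\bar{\mathrm E}f_{ij}=O(1)$ and $\max_j\mathbb E_nf_{ij}=O_p(1)$.

**(C′)** Each of $\beta_0,\gamma_0,\delta_0,\pi_0$ has at most $s$ nonzero entries, and $r_n^2:=sL_n=o(\sqrt n)$.

**(D′)** For some $c>0$, $\bar{\mathrm E}(d_i^{*2}+\varepsilon_i^2+\nu_i^2+|u_i|^{2+c}+|u_i\varepsilon_i|^{2+c})=O(1)$. Both $Q_n$ and $\Omega_n$ are bounded away from zero.

**(E)** In each fit, the possibly random penalty $\lambda>0$ is $O_p(\sqrt{nL_n})$. For a fixed $\kappa\in(0,1/2)$, it satisfies $\|H'\xi\|_\infty\le(1/2-\kappa)\lambda$ with probability tending to one.

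Conditions (B′) and (D′) make instrument validity and strength explicit and impose different moment bounds from the original ones. Condition (C′) adds sparsity of $\delta_0$ and $\pi_0$, so that the LASSO fits have sparse targets. It also strengthens the rate, which Example 4.2 shows to be unavoidable up to the factor $L_n$. By Lemma 3.2 below, $\lambda=\sqrt{nL_n}$ satisfies (E) whenever $L_n/\log(m\vee n)\to\infty$.

**Lemma 3.1 (LASSO bounds).** *Let $F=Hb_0+\xi$ with $\|b_0\|_0\le t$. Let $\lambda>0$ and $\kappa\in(0,1/2)$ satisfy $\|H'\xi\|_\infty\le(1/2-\kappa)\lambda$, and put $K=k''/(k'\kappa^2)$. Suppose that $k'n\|h\|^2\le\|Hh\|^2\le k''n\|h\|^2$ whenever $\|h\|_0\le(K+1)t+1$. Then every LASSO solution satisfies*
$$\|\hat b\|_0\le Kt,\qquad \|H(\hat b-b_0)\|^2\le t\lambda^2/(k'n).$$

Bounds of this kind are due to Zhang and Huang (2008), Bickel et al. (2009) and Belloni and Chernozhukov (2013). We obtain both at once by imposing a sparsity constraint and showing that it is slack. Solving a restricted problem first is in the spirit of Wainwright (2009). Counting active coordinates through the optimality conditions is standard; see also Foucart et al. (2020).

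Call a random vector *$Z$-sparse* if it is a linear combination of $O_p(s)$ columns of $Z$, and define *$X$-sparse* likewise.

**Lemma 3.2 (Noise bounds).** *Under (A) and (B′),*
$$\|Z'\varepsilon\|_\infty+\|Z'V\|_\infty+\|X'U\|_\infty=O_p\big(\sqrt{n\log(m\vee n)}\big).$$
*Hence $|\varepsilon'v|+|V'v|\le O_p(r_n)\|v\|$ for $Z$-sparse $v$, and $|U'v|\le O_p(r_n)\|v\|$ for $X$-sparse $v$.*

**Theorem 3.1.** *Assume (A), (B′)–(D′) and (E). In (2.3), let $\hat I$ be $\hat I_1\cup\hat I_2$, or any other random set of $O_p(s)$ controls containing $\hat I_1$. Put $R_n=\|\mathcal M_{\hat I}X\pi_0\|$. Then*
$$\sqrt n(\hat\alpha-\alpha_0)=\frac{n^{-1/2}(U'\varepsilon-\alpha_0R_n^2)+o_p(1+n^{-1/2}R_n^2)}{Q_n+R_n^2/n+o_p(1)}. \tag{3.2}$$
*If $R_n=o_p(n^{1/4})$, then (3.1) holds. Conversely, if $\alpha_0\neq0$ and (3.1) holds, then $R_n=o_p(n^{1/4})$.*

**Corollary 3.1.** *Under (A), (B′)–(D′) and (E), the limit (3.1) holds in each of the following cases:*

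*(a) $\hat I=\hat I_1\cup\hat I_2$, and this set contains the support of $\pi_0-\gamma_0$ with probability tending to one;*

*(b) $\hat I=\hat I_1\cup\hat I_2\cup\hat I_3$.*

The vector $\pi_0-\gamma_0$ is the coefficient in the projection of $w_i'\delta_0$ on $x_i$. So (a) covers the unmodified estimator when the instruments are orthogonal to the controls. Case (b) requires neither orthogonality nor correct selection.

Zhong et al. (2021) tune by BIC or cross-validation. The next result, which is not needed for Theorem 3.1, covers both rules when the model size is capped. We make no positive claim for the uncapped rules; see Chetverikov et al. (2021) for rates of the cross-validated LASSO without a cap. Write $\mathrm{RSS}(b)=\|F-Hb\|^2$.

**Proposition 3.1.** *Assume i.i.d. observations, (A), (B′)–(D′) and $L_n/\log(m\vee n)\to\infty$. Let $\bar s$ satisfy $\bar s/s\to\infty$, $\bar s=o(a_ns)$ and $\bar sL_n=o(\sqrt n)$. Take a finite grid of positive penalties, one of which has exact order $\sqrt{nL_n}$. Discard those at which a full-sample or training fit has more than $\bar s$ nonzero entries. Choose among the rest by minimizing either*

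*(i) $\log\mathrm{RSS}(\hat b)+\|\hat b\|_0(\log n)/n$, or*

*(ii) the cross-validated squared error over a fixed number of preassigned balanced folds, each satisfying (A), with training penalties scaled by the training fraction.*

*Then Theorem 3.1 and Corollary 3.1 hold without (E), with $\bar s$ in place of $s$.*

## 4. Two counterexamples to the original theorem

In both examples the observations are i.i.d., and $\rho_i,e_i$ are independent uniform signs, independent of a group label $G_i$. Let $n_j$ be the size of group $j$.

**Example 4.1 (Inconsistency for all penalties).** Take $p=q=s=1$ and
$$d_i=w_i+\nu_i,\qquad y_i=d_i-x_i+\varepsilon_i,$$
so that $\alpha_0=1$. Let $G_i$ be uniform on $\{1,2,3\}$, and define the variables as follows.

| $G_i$ | $w_i$ | $x_i$ | $\nu_i$ | $\varepsilon_i$ | $y_i$ |
|---|---|---|---|---|---|
| 1 | $\rho_i$ | $\rho_i$ | $0$ | $0$ | $0$ |
| 2 | $\rho_i$ | $0$ | $0$ | $e_i$ | $\rho_i+e_i$ |
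| 3 | $0$ | $0$ | $e_i$ | $e_i$ | $2e_i$ |

All variables are bounded and $\mathrm E(z_iz_i')$ is positive definite. The errors have conditional mean zero given $z_i$ and correlation $1/\sqrt2$. Thus the original conditions hold. So do (B′)–(D′), with $\pi_0=1$, $Q_n=\Omega_n=1/3$ and $L_n=\log n$.

Suppose $n_1,n_2>0$, which has probability tending to one. Since $X'Y=0$, Step 1 gives $\hat\beta=0$ for every $\lambda\ge0$. Step 2 minimizes the strictly convex function
$$n_1(1-\delta-\gamma)^2+n_2(1-\delta)^2+n_3+\lambda(|\delta|+|\gamma|).$$
At $\gamma=0$ the best $\delta$ is $\hat\delta=\max\{0,\,1-\lambda/(2n_1+2n_2)\}$. Because $0\le2n_1(1-\hat\delta)\le\lambda$, the point $(\hat\delta,0)$ also satisfies the optimality condition in $\gamma$, and so is the minimizer.

Hence $\hat I=\emptyset$, however the penalties are chosen. Either $\hat\delta=0$ and the estimator is undefined, or
$$\hat\alpha=\frac{W'Y}{W'D}=\frac{n_2+\sum_{G_i=2}\rho_ie_i}{n_1+n_2}\to\frac12\ne\alpha_0$$
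in probability. This refutes Theorem 3.1 of Zhong et al. (2021). The limit agrees with (3.2), since $R_n^2/n\to1/3$.

The exact zeros serve only to handle all penalties at once. Keep the two equations, let $w_i=x_i+u_i$ with $x_i,u_i$ independent standard normal, and let the errors be bivariate normal and independent of $z_i$. Take $\sqrt n\ll\lambda\ll n$. Then $X'Y=O_p(\sqrt n)$, and the LASSO $\hat\delta$ of $D$ on $W$ alone satisfies
$$X'(D-W\hat\delta)=X'V+\frac{X'W}{W'W}\Big(\frac\lambda2-W'V\Big)=\frac\lambda4+o_p(\lambda).$$
Both quantities are below the threshold $\lambda/2$ in absolute value with probability tending to one. Again $\hat I=\emptyset$ and $\hat\alpha\to1/2$.

**Example 4.2 (The original rate is insufficient).** This is a case of many-instrument bias (Bekker, 1994). Let $\sqrt n\ll q=s\le n^{3/4}$, let $G_i$ be uniform on $\{1,\dots,q\}$, and let the single control $x_i$ be a further independent sign. Put
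$$w_{ij}=\sqrt q\,\rho_i1\{G_i=j\},\qquad d_i=\rho_i+e_i,\qquad y_i=d_i+e_i.$$
Thus $\delta_{0j}=q^{-1/2}$, $\beta_0=\gamma_0=\pi_0=0$, $R_n=0$ and $\sigma_n=1$. Take $L_n=\log^2n$ and $\lambda=\sqrt{nL_n}$.

Write $C_j=\sum_{G_i=j}\rho_ie_i$. Binomial tail bounds give $qn_j/n\to1$ and $C_j/n_j\to0$ in probability, uniformly in $j$. Since $W'W$ is diagonal and $\mathrm E\|W'X\|^2=nq$, the matrix $Z'Z/n$ tends to the identity in operator norm. The original conditions therefore hold, as do all of ours except the rate in (C′).

The inner products of $X$ with $Y$, with $D$, and with the residual of the LASSO of $D$ on $W$ are $O_p(\sqrt n)$, by independence. So, with probability tending to one, no fit selects the control, and soft thresholding gives
$$\hat d_i=\rho_i(1+C_j/n_j-c_j)\quad\text{for }G_i=j,\qquad c_j=\frac{\lambda}{2\sqrt q\,n_j},$$
where $\max_jc_j=o_p(1)$. Consequently $\hat D'D=n(1+o_p(1))$ and
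$$\hat D'\varepsilon=\sum_j(1-c_j)C_j+\sum_jC_j^2/n_j.$$
Given the labels, the first sum has mean zero and variance at most $n$ when all $c_j\le1$. The second has mean $q$ and variance at most $2q$. Hence $\sqrt n(\hat\alpha-\alpha_0)=(1+o_p(1))\,q/\sqrt n\to\infty$, with or without the third selection step.

## Appendix A. Proofs

**Proof of Lemma 3.1.** Let $S$ be the support of $b_0$ and let $N=\lfloor Kt\rfloor+1$. Let $b$ minimize the LASSO objective among vectors with at most $N$ nonzero entries outside $S$. It exists because the objective is continuous and coercive and the constraint set is closed. Put $h=b-b_0$ and $g=H'Hh=H'\xi-H'(F-Hb)$.

Any coordinate $j$ in $S$ or in the support of $b$ can be varied without violating the constraint. For such $j$ we therefore have $|H_j'(F-Hb)|\le\lambda/2$, and $H_j'(F-Hb)=(\lambda/2)\operatorname{sgn}b_j$ if $b_j\ne0$. Thus
$$|g_j|\le\lambda\quad(j\in S),\qquad g_j\operatorname{sgn}b_j\le-\kappa\lambda\quad(b_j\ne0). \tag{A.1}$$
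Outside $S$ we have $h_j=b_j$, so $h_jg_j\le0$ there. Since $\|h\|_0\le N+t$,
$$\|Hh\|^2=h'g\le\lambda\sqrt t\,\|h\|\le\lambda\sqrt{t/(k'n)}\,\|Hh\|.$$
This is the error bound for $b$.

By (A.1), the set $J=\{j:|g_j|\ge\kappa\lambda\}$ contains the support of $b$. If it had a subset $T$ of size $N$, then
$$N\kappa^2\lambda^2\le\|H_T'Hh\|^2\le k''n\|Hh\|^2\le Kt\,\kappa^2\lambda^2,$$
contradicting $N>Kt$. So $|J|\le Kt<N$ and the constraint is slack. Every coordinate of $b$ can then be varied, so $b$ satisfies all the optimality conditions and is an unconstrained solution.

By strict convexity of the squared norm, all solutions have the same fitted value, and hence the same $g$. They all satisfy (A.1), so they are all supported in $J$. ∎

**Proof of Lemma 3.2.** We use standard symmetrization (van der Vaart and Wellner, 1996, Section 2.3). Write any one of $Z'\varepsilon$, $Z'V$, $X'U$ as $\Sigma=\sum_i\zeta_i$. By (2.2) and (B′), $\mathrm E\Sigma_j=0$ and $\max_j\mathrm E\Sigma_j^2=O(n)$. Let tildes denote an independent copy of the sample. By (B′),
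$$A:=\max_j\sum_i(\zeta_{ij}-\tilde\zeta_{ij})^2=O_p(n).$$
Multiplying the vectors $\zeta_i-\tilde\zeta_i$ by independent uniform signs changes neither their joint law nor $A$. Hoeffding's inequality for these signs and a union bound give
$$\mathrm P\Big(\|\Sigma-\tilde\Sigma\|_\infty>2\sqrt{A\log(m\vee n)}\Big)\le2m(m\vee n)^{-2}\to0.$$
The first index $j^*$ maximizing $|\Sigma_j|$ is independent of the copy, so $\mathrm E\tilde\Sigma_{j^*}^2=O(n)$. The first claim follows from $\|\Sigma\|_\infty\le\|\Sigma-\tilde\Sigma\|_\infty+|\tilde\Sigma_{j^*}|$.

If $v=Zh$ with $\|h\|_0=O_p(s)$, then (A) gives, with probability tending to one,
$$|\varepsilon'v|\le\|Z'\varepsilon\|_\infty\|h\|_1\le\|Z'\varepsilon\|_\infty\sqrt{\|h\|_0/(k'n)}\,\|v\|=O_p(r_n)\|v\|.$$
The same argument applies to $V$ and, with $X$ in place of $Z$, to $U$. ∎

**Proof of Theorem 3.1.** Write $\mathcal P,\mathcal M,R,r$ for $\mathcal P_{\hat I},\mathcal M_{\hat I},R_n,r_n$. Lemma 3.1 with $t=2s$ shows that each fit satisfies
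$$\|\hat b\|_0=O_p(s),\qquad\|H(\hat b-b_0)\|=O_p(r). \tag{A.2}$$
In particular $|\hat I_1\cup\hat I_2|=O_p(s)$. Since $\mathcal PU$ is $X$-sparse, Lemma 3.2 gives $\|\mathcal PU\|^2=U'\mathcal PU\le O_p(r)\|\mathcal PU\|$, so $\|\mathcal PU\|=O_p(r)$. Define
$$B=\mathcal MX\pi_0,\qquad\Delta_1=\mathcal M(\hat D-D^*)-\mathcal PU,\qquad\Delta_2=\mathcal MX(\eta_0-\hat\beta).$$
Then $\|B\|=R$ and $\|\Delta_1\|+\|\Delta_2\|=O_p(r)$. The vectors $B$ and $\Delta_2$ are $X$-sparse, while $\Delta_1$ and $U=Z\theta_0-X\pi_0$ are $Z$-sparse. Because $\hat I\supseteq\hat I_1$, we have $\mathcal MX\hat\beta=0$. Therefore
$$\mathcal M\hat D=U+B+\Delta_1,\qquad\mathcal MX\beta_0=\Delta_2-\alpha_0B.$$

The numerator of $\hat\alpha-\alpha_0$ is
$$\begin{aligned}\hat D'\mathcal M(\varepsilon+X\beta_0)&=U'\varepsilon+(B+\Delta_1)'\varepsilon+U'(\Delta_2-\alpha_0B)+(B+\Delta_1)'(\Delta_2-\alpha_0B)\\&=U'\varepsilon-\alpha_0R^2+O_p(r^2+rR).\end{aligned}$$
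Here Lemma 3.2 bounds the two middle terms, and the Cauchy–Schwarz inequality handles the last. The remainder is $o_p(\sqrt n+R^2)$, since $r=o(n^{1/4})$.

Next, $\bar{\mathrm E}(x_i'\pi_0)^2+Q_n=\bar{\mathrm E}d_i^{*2}=O(1)$, so $\|U\|+R=O_p(\sqrt n)$. Applying Lemma 3.2 to $U'B$ and to the term containing $V$, the denominator is
$$\hat D'\mathcal MD=(U+B+\Delta_1)'(U+B-\mathcal PU+V)=\|U\|^2+R^2+O_p(r\sqrt n).$$
By (D′) and the weak law, $\|U\|^2/n=Q_n+o_p(1)$. This proves (3.2).

As $u_i$ is linear in $z_i$, we have $\mathrm E(u_i\varepsilon_i)=0$. Lyapunov's theorem and (D′) give $S_n:=U'\varepsilon/\sqrt{n\Omega_n}\to N(0,1)$. So (3.2) yields (3.1) when $R=o_p(n^{1/4})$.

Conversely, assume (3.1) and $\alpha_0\ne0$, and put $\tau_n=R^2/\sqrt{n\Omega_n}$. The left side and the denominator of (3.2) are $O_p(1)$, hence so is the numerator. This forces $\tau_n=O_p(1)$, and (3.2) becomes
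$$\sigma_n^{-1}\sqrt n(\hat\alpha-\alpha_0)=S_n-\alpha_0\tau_n+o_p(1).$$
For any subsequential weak limit $(S,\tau)$ of the tight sequence $(S_n,\tau_n)$, both $S$ and $S-\alpha_0\tau$ are standard normal. Thus $\mathrm E\tau=0$, and $\tau\ge0$ gives $\tau=0$. Hence $\tau_n=o_p(1)$, that is, $R=o_p(n^{1/4})$. ∎

**Proof of Corollary 3.1.** In case (a), with probability tending to one,
$$R_n=\|\mathcal M_{\hat I}X(\gamma_0-\hat\gamma)\|\le\sqrt{k''n}\,\|\hat\theta-\theta_0\|\le\sqrt{k''/k'}\,\|\hat D-D^*\|.$$
In case (b), $R_n=\|\mathcal M_{\hat I}X(\pi_0-\hat\pi)\|\le\|X(\pi_0-\hat\pi)\|$. In both cases (A.2) gives $R_n=O_p(r_n)=o_p(n^{1/4})$. ∎

**Proof of Proposition 3.1.** Conditions (A) and (B′)–(D′) remain true with $\bar s$ in place of $s$, and (E) was used only to obtain (A.2). Put $r^2=\bar sL_n$ and $\mathrm{err}(b)=\|H(b-b_0)\|$. Given the cap, it suffices to show that the chosen fit has $\mathrm{err}(\hat b)=O_p(r)$.

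For any random $b$ with $\|b\|_0\le\bar s$, Lemma 3.2 gives
$$\mathrm{RSS}(b)=\|\xi\|^2+\mathrm{err}(b)^2+O_p(r)\,\mathrm{err}(b). \tag{A.3}$$
The grid point $\lambda^\circ$ of order $\sqrt{nL_n}$ satisfies (E) on the full sample and, in case (ii), on each training sample. By Lemma 3.1 and (A), its fits survive the cap with probability tending to one and have error $O_p(r)$.

(i) Let $b^\circ$ be the fit at $\lambda^\circ$. Since $\mathrm{RSS}(b^\circ)=O_p(n)$,
$$\mathrm{RSS}(\hat b)\le\mathrm{RSS}(b^\circ)\exp(\bar s\log n/n)=\mathrm{RSS}(b^\circ)+O_p(r^2).$$
Now (A.3) gives $\mathrm{err}(\hat b)=O_p(r)$.

(ii) Equation (A.3) also holds on each held-out fold. By (A), the error of a capped fit on any fold is comparable to its error on the full sample. As in Chetverikov et al. (2021), compare the criterion at the chosen $\lambda$ with its value at $\lambda^\circ$. Summing (A.3) over the folds shows that the training fits at $\lambda$ have error $O_p(r)$.

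Let $\tilde b$ be one of them, with support $T$, and mark its training data by a star. Its penalty is at least $\lambda/3$, so its optimality conditions give
$$\tfrac16\lambda\sqrt{|T|}\le\big\|H_T^{\star\prime}\{\xi^\star-H^\star(\tilde b-b_0)\}\big\|\le\sqrt{\bar s}\,\|H^{\star\prime}\xi^\star\|_\infty+\sqrt{k''n}\,\mathrm{err}(\tilde b)=O_p(r\sqrt n).$$
Optimality of $\hat b$ on the full sample, together with (A), then yields
$$\mathrm{RSS}(\hat b)-\mathrm{RSS}(\tilde b)\le\lambda(\|\tilde b\|_1-\|\hat b\|_1)\le\lambda\sqrt{|T|}\,\|\hat b-\tilde b\|\le O_p(r)\{\mathrm{err}(\hat b)+r\}.$$
Again (A.3) gives $\mathrm{err}(\hat b)=O_p(r)$. ∎

## References

Bekker, P.A., 1994. Alternative approximations to the distributions of instrumental variable estimators. Econometrica 62, 657–681.

Belloni, A., Chen, D., Chernozhukov, V., Hansen, C., 2012. Sparse models and methods for optimal instruments with an application to eminent domain. Econometrica 80, 2369–2429.

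Belloni, A., Chernozhukov, V., 2013. Least squares after model selection in high-dimensional sparse models. Bernoulli 19, 521–547.

Belloni, A., Chernozhukov, V., Hansen, C., 2014. Inference on treatment effects after selection amongst high-dimensional controls. Rev. Econom. Stud. 81, 608–650.

Bickel, P.J., Ritov, Y., Tsybakov, A.B., 2009. Simultaneous analysis of Lasso and Dantzig selector. Ann. Statist. 37, 1705–1732.

Chernozhukov, V., Hansen, C., Spindler, M., 2015a. Post-selection and post-regularization inference in linear models with many controls and instruments. Amer. Econ. Rev.: Pap. Proc. 105, 486–490.

Chernozhukov, V., Hansen, C., Spindler, M., 2015b. Valid post-selection and post-regularization inference: An elementary, general approach. Annu. Rev. Econ. 7, 649–688.

Chetverikov, D., Liao, Z., Chernozhukov, V., 2021. On cross-validated Lasso in high dimensions. Ann. Statist. 49, 1300–1317.

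Foucart, S., Tadmor, E., Zhong, M., 2020. On the sparsity of LASSO minimizers in sparse data recovery. arXiv:2004.04348.

Tibshirani, R., 1996. Regression shrinkage and selection via the lasso. J. R. Statist. Soc. Ser. B 58, 267–288.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Wainwright, M.J., 2009. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inform. Theory 55, 2183–2202.

Wüthrich, K., Zhu, Y., 2023. Omitted variable bias of Lasso-based inference methods: A finite sample analysis. Rev. Econ. Stat. 105, 982–997.

Zhang, C.-H., Huang, J., 2008. The sparsity and bias of the Lasso selection in high-dimensional linear regression. Ann. Statist. 36, 1567–1594.

Zhong, W., Gao, Y., Zhou, W., Fan, Q., 2021. Endogenous treatment effect estimation using high-dimensional instruments and double selection. Statist. Probab. Lett. 169, 108967.
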